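\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Concentration of the regularized Laplacian]{A Short Proof of the
Concentration Inequality for the Regularized Laplacian of
Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Hu and Li showed that the $\tau$-regularized Laplacian of an
inhomogeneous Erd\H{o}s--R\'enyi graph deviates from that of the expected graph
by at most $Cr^2\tau^{-1/2}(1+d/\tau)^{1/2}$, with probability at least
$1-e^{-r}$. Their proof rests on the graph decomposition of Le, Levina and
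Vershynin, and hence on Grothendieck--Pietsch factorization. We give a short
proof from Bennett's inequality. It consists of one union bound over sign
vectors, one integration over the level sets of a test vector, and a
Hilbert--Schmidt estimate. The same proof replaces $r^2$ by $\sqrt r$ and gives
the bound for all $\tau>0$ simultaneously.
\end{abstract}

\maketitle

\section{Introduction}

In the inhomogeneous Erd\H{o}s--R\'enyi graph $G(n,p_{ij})$, each pair of
distinct vertices $i,j\in\{1,\dots,n\}$ is joined with probability $p_{ij}$,
independently of the other pairs. Let $A$ be its adjacency matrix, let
$d_i=\sum_jA_{ij}$ be the degrees, and put $d=\max_{i,j}np_{ij}$. For a
symmetric matrix $M$ with nonnegative entries and positive row sums, the
normalized Laplacian is
\[
\cL(M)=I-D_M^{-1/2}MD_M^{-1/2},
\]
where $D_M$ is the diagonal matrix of row sums. Its spectrum lies in $[0,2]$,
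because $D_M^{-1}M$ is a stochastic matrix.

For the adjacency matrix, the natural size of $\|A-\E A\|$ is $\sqrt d$. Feige
and Ofek \cite{FO} obtained a bound of this order for homogeneous graphs, after
deleting the vertices of high degree when $d\ll\log n$. They used the method of
Kahn and Szemer\'edi \cite{FKS}, which discretizes the sphere, separates light
and heavy pairs of coordinates, and treats the heavy pairs by a discrepancy
estimate and a case analysis. Zhou and Zhu \cite{ZZ} recently sharpened this
method for tensors. Another approach, due to Benaych-Georges, Bordenave and
Knowles \cite{BBK}, combines an Ihara--Bass formula with a count of
nonbacktracking walks.

The Laplacian concentrates when all expected degrees are large compared with
$\log n$ \cite{Ol}. In sparser graphs, vertices of low degree prevent this. The
remedy proposed in \cite{ACBL}, and studied for community detection in
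\cite{JY}, is to work with
\[
A_\tau=A+\frac{\tau}{n}\bar1\bar1^{\top},\qquad \tau>0,
\]
where $\bar1=(1,\dots,1)^\top$. Le, Levina and Vershynin
\cite[Theorem 4.1]{LLV} proved the following inequality with the exponent $5/2$
in place of $1/2$. The form below is the main theorem of \cite{CHL}.

\begin{theorem}[{Chen, Hu and Li \cite[Theorem 2.1]{CHL}}]\label{thm:CHL}
There is an absolute constant $C$ such that, for every $\tau>0$ and $r\ge1$,
\[
\PP\left\{\|\cL(A_\tau)-\cL(\E A_\tau)\|\ge
\frac{Cr^2}{\sqrt\tau}\Big(1+\frac d\tau\Big)^{1/2}\right\}\le e^{-r}.
\]
\end{theorem}

The difficult step is to bound $A-\E A$ after normalization by the random
degrees $d_i+\tau$. In \cite{CHL} this step is quoted from \cite{LLV}. The
argument there proves $\ell_\infty\to\ell_2$ bounds uniformly over blocks of the
matrix and turns them into spectral bounds on sub-blocks by
Grothendieck--Pietsch factorization. It then controls the degrees in the
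leftover parts and iterates on an exceptional block. This yields a partition of
the edges into three classes. From the partition one deduces a theorem on
reweighted graphs, and from that theorem the required bound.

In Section 2 we prove Theorem \ref{thm:CHL}, in a stronger form, without any of
this machinery and without nets, dyadic decompositions or walk counting. The
idea is to move all coordinates of a test vector $x$ towards zero at unit speed.
The velocity is always a vector in $\{-1,0,1\}^n$. So $x^\top(A-\E A)x$ is an
integral in which $A-\E A$ acts only on such sign vectors, and these are few
enough for a direct union bound. The scalar estimate used in this union bound
also controls the degrees. We end with an application to community detection.
The separate results of \cite[Section 3]{CHL}, on uniformity in $p$ for
homogeneous graphs, are not considered here.

Several ingredients come from earlier work. The splitting of the deviation into
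an adjacency part and a degree part, the Hilbert--Schmidt bound for the latter,
the passage to triangular matrices, and the use of sign vectors on all blocks
appear in \cite{LLV}. The expansion \eqref{eq:B2} of the degree part is from
\cite{CHL}. Charging pairs of very unequal coordinates to the degrees goes back
to \cite{FKS,FO}. Integration over level sets is familiar from the proof of
Cheeger's inequality \cite{Ch}, and Bilu and Linial \cite{BL} pass from
indicator vectors to the spectral norm at the cost of a logarithm. What appears
to be new is the combination of \eqref{eq:signs} with \eqref{eq:identity}, which
loses no logarithm.

We use the following notation. A bar over $A$, $A_\tau$ or $d_i$ denotes
expectation, so $\bar d_i\le d$. The spectral, Hilbert--Schmidt and Euclidean
norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_2$. We write
\[
W=A-\bar A=U+U^\top,
\]
with $U$ strictly upper triangular. A \emph{sign vector} is an element of
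$\{-1,0,1\}^n$. The letters $c,C,C_1$ denote positive absolute constants. We
assume $d>0$, since otherwise $A=\bar A=0$.

\section{Main result}

\subsection{Concentration of the regularized Laplacian, simultaneously in $\tau$}

\begin{theorem}\label{thm:main}
Let $r\ge1$. With probability at least $1-e^{-r}$,
\begin{equation}\label{eq:main}
\|\cL(A_\tau)-\cL(\E A_\tau)\|\le
114\sqrt{\frac r\tau}\,\Big(1+\frac d\tau\Big)^{1/2}
\qquad\text{for all }\tau>0.
\end{equation}
\end{theorem}

\begin{remark}
There is no restriction on $n$, $d$ or $\tau$. Since $\sqrt r\le r^2$, Theorem
\ref{thm:CHL} follows with $C=115$.
\end{remark}

The only result quoted in the proof is Bennett's inequality \cite{Be}: if $Z$ is
a sum of independent centered random variables with values in $[-1,1]$, and
$\operatorname{Var}Z\le v$ with $v>0$, then for $z\ge0$
\begin{equation}\label{eq:bennett}
\PP\{|Z|\ge z\}\le2e^{-vg(z/v)},\qquad g(u)=(1+u)\log(1+u)-u.
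\end{equation}
We first rewrite it as a moment bound for the function
\[
h_s(z)=\min\{|z|,\,z^2/s\},\qquad s>0.
\]

\begin{lemma}\label{lem:scalar}
Let $Z$ and $v$ be as above, let $s>0$, and put $\theta=1+s/v$. Then
$\E\,\theta^{h_s(Z)/4}\le3$.
\end{lemma}

\begin{proof}
For $u\ge0$ we have $\log(1+u)\ge2u/(2+u)$, that is,
$g(u)\ge\frac u2\log(1+u)$. Since the logarithm is increasing and concave,
$\log(1+z/v)\ge\min\{1,z/s\}\log\theta$ for $z\ge0$. Hence \eqref{eq:bennett}
gives
\[
\PP\{|Z|\ge z\}\le2(1+z/v)^{-z/2}\le2\theta^{-h_s(z)/2}.
\]
As $h_s$ is an increasing bijection of $[0,\infty)$, this says that
$\PP\{\theta^{h_s(Z)/4}\ge y\}\le2y^{-2}$ for $y\ge1$. The expectation is
therefore at most $1+\int_1^\infty2y^{-2}\,\mathrm{d}y=3$.
\end{proof}

The next lemma provides the event on which \eqref{eq:main} holds. Put
\[
L=36r,\qquad s_k=d\sqrt{k/n}\quad(1\le k\le n).
\]

\begin{lemma}\label{lem:event}
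With probability at least $1-e^{-r}$, both of the following hold. For each
$M\in\{U,U^\top\}$, each $k\ge1$ and each sign vector $\sigma$ whose support $S$
has $k$ elements,
\begin{equation}\label{eq:signs}
\sum_{i\in S}h_{s_k}\big((M\sigma)_i\big)\le Lk.
\end{equation}
The degrees satisfy
\begin{equation}\label{eq:degrees}
\sum_{i=1}^n\Big(\sqrt{d_i}-\sqrt{\bar d_i}\Big)^2\le Ln.
\end{equation}
\end{lemma}

\begin{proof}
Fix $M$ and $\sigma$. The entries of $M$ are independent, so the coordinates of
$M\sigma$ are independent. Lemma \ref{lem:scalar} applies to each coordinate
with $v=dk/n$, $s=s_k$ and $\theta=\theta_k:=1+\sqrt{n/k}\ge2$. By Markov's
inequality, \eqref{eq:signs} fails with probability at most
$3^k\theta_k^{-9rk}$. The number of sign vectors with support of size $k$ is
$2^k\binom nk\le(2en/k)^k\le(2e\theta_k^2)^k$. So the probability that
\eqref{eq:signs} fails for some $M$ and $\sigma$ is at most
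\[
2\sum_{k=1}^n\big(6e\,\theta_k^{2-9r}\big)^k
\le2\sum_{k\ge1}\big(66\cdot2^{-9r}\big)^k\le154\cdot2^{-9r}.
\]

Let $Y_i$ be the $i$th summand in \eqref{eq:degrees}. If $\bar d_i=0$, then
$Y_i=0$. Otherwise
\[
Y_i=\frac{(d_i-\bar d_i)^2}{\big(\sqrt{d_i}+\sqrt{\bar d_i}\big)^2}
\le h_{\bar d_i}(d_i-\bar d_i),
\]
and Lemma \ref{lem:scalar} applies with $s=v=\bar d_i$. In both cases
$\E\,2^{Y_i/4}\le3$. By convexity,
\[
\E\,2^{(Y_1+\dots+Y_n)/(4n)}\le\frac1n\sum_{i=1}^n\E\,2^{Y_i/4}\le3,
\]
so \eqref{eq:degrees} fails with probability at most $3\cdot2^{-9r}$. Finally,
$157\cdot2^{-9r}\le(157/512)^r\le e^{-r}$.
\end{proof}

The rest of the argument is deterministic. The following lemma takes the place
of the graph decomposition.

\begin{lemma}\label{lem:form}
If \eqref{eq:signs} holds for all $M$ and $\sigma$, then for every
$x\in\mathbb R^n$
\[
|x^\top Wx|\le16\sqrt L\,\|x\|_2\Big(\sum_{i=1}^n(d_i+d)x_i^2\Big)^{1/2}.
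\]
\end{lemma}

\begin{proof}
Assume $\|x\|_2=1$ and put $m=\sum_i(d_i+d)x_i^2$. For $t\ge0$, let
$S_t=\{i:|x_i|>t\}$ and $k_t=|S_t|$. Define two vectors supported on $S_t$ by
\[
\sigma(t)_i=\sgn(x_i),\qquad x(t)_i=\sgn(x_i)(|x_i|-t)\qquad(i\in S_t).
\]
The path $x(t)$ is continuous and piecewise linear. It runs from $x$ to $0$, and
$x'(t)=-\sigma(t)$ at all but finitely many points. Since $W$ is symmetric,
\begin{equation}\label{eq:identity}
x^\top Wx=2\int_0^\infty x(t)^\top W\sigma(t)\,\mathrm{d}t.
\end{equation}

Fix $\lambda>0$, $M\in\{U,U^\top\}$, and $t$ with $k_t\ge1$. Write
$z=M\sigma(t)$, $s=s_{k_t}$ and $w_i=\sum_j|M_{ij}|$. For every $i\in S_t$,
\[
|x_iz_i|\le|x_i|\sqrt{s\,h_s(z_i)}+\lambda t\,h_s(z_i)
+w_i|x_i|\,\mathbf 1_{\{|x_i|>\lambda t\}}.
\]
Indeed, if $|z_i|\le s$, the first term equals the left side. If $|z_i|>s$ and
$|x_i|\le\lambda t$, the second term suffices, because $h_s(z_i)=|z_i|$. If
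$|x_i|>\lambda t$, the third suffices, because $|z_i|\le w_i$. We sum over
$i\in S_t$, using $|x(t)_i|\le|x_i|$, the Cauchy--Schwarz inequality and
\eqref{eq:signs}:
\begin{equation}\label{eq:level}
|x(t)^\top M\sigma(t)|\le\sqrt{Ld}\,n^{-1/4}k_t^{3/4}+\lambda L\,tk_t
+\sum_{i=1}^nw_i|x_i|\,\mathbf 1_{\{|x_i|>\lambda t\}}.
\end{equation}
This also holds when $k_t=0$, as the left side then vanishes.

From $\|x\|_2=1$ we get $k_t\le\min\{n,t^{-2}\}$ and
\[
\int_0^\infty k_t^{3/4}\,\mathrm{d}t\le3n^{1/4},\qquad
\int_0^\infty tk_t\,\mathrm{d}t=\frac12\sum_ix_i^2=\frac12.
\]
Thus the right side of \eqref{eq:level} has integral at most
$3\sqrt{Ld}+\lambda L/2+\lambda^{-1}\sum_iw_ix_i^2$. The values of $w_i$ for $U$
and for $U^\top$ add up to $\sum_j|W_{ij}|\le d_i+d$. Therefore
\eqref{eq:identity} gives
\[
|x^\top Wx|\le12\sqrt{Ld}+2\lambda L+2m/\lambda.
\]
Take $\lambda=\sqrt{m/L}$ and use $d\le m$.
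\end{proof}

\begin{remark}
The level $s_k$ is the geometric mean of $dk/n$ and $d$. It exceeds the variance
bound $dk/n$ by a power of $n/k$, which pays for the $\binom nk$ supports in the
union bound. It is below $d$ by a power of $n/k$, which puts $k_t^{3/4}$ rather
than $k_t^{1/2}$ in \eqref{eq:level}. This is why the integration produces no
logarithm.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:event}, which does not depend on $\tau$.
Let $\tau>0$ and put $\eta=\sqrt{L(d+\tau)}/\tau$. The right side of
\eqref{eq:main} equals $19\eta$.

\textbf{Decomposing the deviation.}
Set $D_\tau=\diag(d_i+\tau)$, $\bar D_\tau=\diag(\bar d_i+\tau)$ and
$Q=\bar D_\tau^{-1/2}\bar A_\tau\bar D_\tau^{-1/2}$. Then
$\cL(\bar A_\tau)-\cL(A_\tau)=B_1+B_2$, where
\[
B_1=D_\tau^{-1/2}WD_\tau^{-1/2},\qquad
B_2=D_\tau^{-1/2}\bar A_\tau D_\tau^{-1/2}-Q.
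\]

\textbf{Bounding $B_1$.}
For a unit vector $y$, the vector $x=D_\tau^{-1/2}y$ satisfies
$\|x\|_2^2\le1/\tau$ and $\sum_i(d_i+d)x_i^2\le1+d/\tau$. Lemma \ref{lem:form}
gives $|y^\top B_1y|\le16\eta$. As $B_1$ is symmetric, $\|B_1\|\le16\eta$.

\textbf{Bounding $B_2$.}
Let $F=\bar D_\tau^{1/2}D_\tau^{-1/2}-I=\diag(f_i)$, so that
\begin{equation}\label{eq:B2}
B_2=(I+F)Q(I+F)-Q=FQ+QF+FQF.
\end{equation}
Adding $\tau$ to two nonnegative numbers brings their square roots closer. Hence
\eqref{eq:degrees} gives
\[
\|f\|_2^2=\sum_{i=1}^n
\frac{\big(\sqrt{\bar d_i+\tau}-\sqrt{d_i+\tau}\big)^2}{d_i+\tau}
\le\frac{Ln}\tau.
\]
The entries of $\bar A_\tau$ are at most $(d+\tau)/n$, and its $i$th row sums to
$\bar d_i+\tau$. With $\kappa=(d+\tau)/(n\tau)$, it follows that
\[
0\le Q_{ij}\le\kappa,\qquad
\sum_jQ_{ij}^2=\sum_j\frac{(\bar A_\tau)_{ij}}{\bar d_i+\tau}\cdot
\frac{(\bar A_\tau)_{ij}}{\bar d_j+\tau}\le\kappa.
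\]
So $\|FQ\|_{HS}^2$ and $\|FQF\|_{HS}$ are both at most
$\kappa\|f\|_2^2\le\eta^2$. Since $QF=(FQ)^\top$, we get
$\|B_2\|\le2\eta+\eta^2$.

If $\eta\le1$, the two bounds add up to at most $19\eta$. If $\eta>1$, then
\eqref{eq:main} holds because both Laplacians have spectrum in $[0,2]$, so that
their difference has norm at most $2$.
\end{proof}

As an application, consider the stochastic block model $G(n,\frac an,\frac bn)$,
with $n\ge4$ even and $0\le b<a\le n$. It has two communities of size $n/2$, and
the edge probability is $a/n$ inside a community and $b/n$ across. Let $u$ be
the vector equal to $n^{-1/2}$ on one community and $-n^{-1/2}$ on the other.
Regularized spectral clustering estimates $u$ by $v_2(\cL(A_\tau))$, where $v_2$
denotes a unit eigenvector for the second smallest eigenvalue.

\begin{corollary}\label{cor:sbm}
Let $0<\varepsilon\le1$ and $r\ge1$. Suppose that
\[
(a-b)^2\ge C_1r\varepsilon^{-2}(a+b)
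\]
with $C_1$ large enough, and set $\tau=2(d_1+\dots+d_n)/n$. With probability at
least $1-e^{-r}$, we have $\tau>0$ and
\[
\min_{\beta=\pm1}\|v_2(\cL(A_\tau))+\beta u\|_2\le\varepsilon.
\]
\end{corollary}

\begin{remark}
The deduction follows \cite[Corollary 1.4]{LLV} and \cite[Corollary 2.1]{CHL},
whose hypotheses have $r^4$ in place of $r$. Here $\tau$ depends on the graph,
which is allowed because \eqref{eq:main} holds for all $\tau$ on one event.
\end{remark}

\begin{proof}
We work on the event of Lemma \ref{lem:event}. Every expected degree equals
$\mu=(a+b)/2-a/n$, which lies between $(a+b)/4$ and $(a+b)/2$. The hypothesis
implies $a+b\ge C_1r$. By \eqref{eq:degrees} and the triangle inequality,
$|\sqrt{\tau/2}-\sqrt\mu|\le6\sqrt r\le\sqrt\mu/2$. Thus
$\mu/2\le\tau\le9\mu/2$, and $d=a\le8\tau$. With
$\bar A_\tau=\bar A+\frac\tau n\bar1\bar1^\top$, inequality \eqref{eq:main}
gives
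\[
\|\cL(A_\tau)-\cL(\bar A_\tau)\|\le C\sqrt{r/(a+b)}.
\]
The eigenvalues of $\bar A_\tau$ are $\mu+\tau$ on $\bar1$, $(a-b)/2-a/n$ on
$u$, and $-a/n$ on the orthogonal complement. Hence
$v_2(\cL(\bar A_\tau))=\pm u$, and its eigenvalue is separated from the others
by
\[
\delta=\frac{\min\{b+\tau,\,(a-b)/2\}}{\mu+\tau}\ge c\,\frac{a-b}{a+b}.
\]
We use the Davis--Kahan theorem in the form of \cite{YWS}: if $X,Y$ are
symmetric and the second smallest eigenvalue of $Y$ is simple and at distance at
least $\delta$ from the other eigenvalues of $Y$, then
$\min_{\beta=\pm1}\|v_2(X)+\beta v_2(Y)\|_2\le2^{3/2}\|X-Y\|/\delta$. For the
two Laplacians, this bound is at most $C\sqrt{r(a+b)}/(a-b)\le\varepsilon$.
\end{proof}

\end{document}
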